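# Optimal accelerated rates for linearly coupled variational inequalities and proximal equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite systems of inclusions in a Hilbert space, coupled through known real coefficients. Each operator is a normal cone, a subdifferential or a general maximal monotone operator, and is accessed through a projection, a proximal mapping or a resolvent with fixed parameter. For every coupling that forces uniqueness, we find the exact optimal linear rate of deterministic methods that evaluate each operator once per sweep in a prescribed order. For the other couplings, with projections regarded as proximal mappings, we find the optimal order of the residual and excess norm in the minimum norm problem, up to a logarithmic factor. The lower bounds require infinite dimension. For the Ceng–Wang–Yao system with gradient operators, in its usual parameter range, we obtain strong convergence to the minimum norm solution with residual $O(n^{-2}\log^2 n)$. The exponent 2 is optimal.

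*Keywords:* Variational inequality, proximal mapping, fixed point, minimum norm, acceleration, oracle complexity.
*2020 MSC:* 47H05, 47H09, 47J25, 90C60.

## 1. Introduction

Variational inequalities go back to Stampacchia [19], and many models consist of several of them tied together by linear relations. This paper determines how fast such systems can be solved when some of their operators come from convex sets or convex functions.

Throughout, $H$ is a real Hilbert space, and $P_C$ is the projection onto a nonempty closed convex set $C$.

**Definition 1.1.** A mapping $F:H\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ for all $x,y$. A mapping $N$ is *nonexpansive* if it is 1-Lipschitz.

**Definition 1.2.** The *resolvent* of a maximal monotone operator $M$ is $J_M=(I+M)^{-1}$. For a proper lower semicontinuous convex function $f$, the *proximal mapping* is $\operatorname{prox}_f=J_{\partial f}$.

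Ceng, Wang and Yao [6] studied a system of two variational inequalities that is equivalent to
$$y=P_C(x-\mu Gx),\qquad x=P_C(y-\lambda Fy).\tag{SVI}$$
Here $F$ and $G$ are $\alpha$- and $\beta$-inverse strongly monotone, $0<\lambda<2\alpha$ and $0<\mu<2\beta$. Let $\Omega$ be the set of first components of the solutions, and let $\mathbb U=P_C(I-\lambda F)P_C(I-\mu G)$. For nonexpansive $N$, Liu, Yao, Liou and Zhu [11] proved that an implicit scheme and the explicit scheme
$$x^{n+1}=a_nx^n+(1-a_n)NP_C[(1-b_n)\mathbb Ux^n]$$
converge strongly to the minimum norm element of $Fix(N)\cap\Omega$, under suitable conditions on $a_n,b_n$. They give no rate.

If one uses only the nonexpansiveness of $\mathbb U$, the residual cannot decrease faster than $1/n$ [15]. Projections and gradients have more structure, which in minimization leads to Nesterov's acceleration [14]. But (SVI) is not posed as a minimization problem. We therefore ask which systems can be accelerated, and by exactly how much.

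Let $U,V$ be real $m\times p$ matrices with rows $U_i,V_i$. For $x\in H^p$ write $U_ix=\sum_jU_{ij}x_j$. We consider the problem
$$\text{find }x\in H^p\text{ such that }\quad V_ix\in M_i(U_ix),\qquad i=1,\dots,m.\tag{1.1}$$

**Definition 1.3.** Each index $i$ has one of three prescribed *types*:

- (M): $M_i$ is any maximal monotone operator.
- (P): $M_i$ is the subdifferential of a proper lower semicontinuous convex function.
- (C): $M_i$ is the normal cone of a nonempty closed convex set.

An *instance* is a choice of operators of these types. We write $J_i=J_{M_i}$.

Type (C) describes variational inequalities. Type (P) describes proximal mappings and gradients of smooth convex functions. Type (M) is included to cover nonexpansive mappings and general inverse strongly monotone mappings. Other fixed resolvent parameters are obtained by rescaling $V_i$.

**Definition 1.4.** An *order* assigns to each index a *stage* $s(i)\in\{1,\dots,q\}$. A *sweep* runs through the stages. At stage $s$, a *method* chooses a point $z_i\in H$ for each $i$ with $s(i)=s$, and receives $J_iz_i$. These points, and the output $x^n$ after $n$ sweeps, are arbitrary deterministic functions of the earlier answers.

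Exact optimal rates are known for particular problems. For smooth strongly convex minimization with condition number $\kappa$, the rate is $1-\kappa^{-1/2}$. It is attained by the methods of Van Scoy, Freeman and Lynch [22] and Taylor and Drori [20], and the lower bound is due to Drori and Taylor [7]. Upadhyaya et al. [21] treat composite minimization, and Park and Ryu [15] treat a single fixed point equation. For bilinearly coupled saddle problems, bounds up to constant factors appear in [9, 24].

For more general interconnections, multiplier techniques certify rates and synthesize algorithms [10, 12, 17], and splitting methods have been developed in [1, 16]. To our knowledge, the optimal rate over all methods has not been determined for general couplings of convex functions or convex sets.

Our purpose is to determine it. The three types will differ only through the intervals
$$T_i(\delta)=\{1\}\ \text{ for (M)},\qquad T_i(\delta)=[\delta,1/\delta]\ \text{ for (P)},\qquad T_i(\delta)=(0,\infty)\ \text{ for (C)}.\tag{1.2}$$
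Theorem 3.1 gives the exact optimal linear rate for every coupling that forces uniqueness, every choice of types and every order. Theorems 3.4 and 3.5 treat the minimum norm problem for the other couplings, with types (M) and (P). They give an optimal exponent $\gamma\in[0,2]$, and strong convergence when $\gamma>0$. Corollary 3.6 applies this to the problem of [11]. The upper bounds hold in every Hilbert space. The lower bounds assume $\dim H=\infty$.

Several ingredients are borrowed. The memory step in Lemma 2.4 is of the kind used by Güler [8], and it corresponds to a Zames–Falb multiplier [23]. Our least squares update is in the spirit of [5], and diagonal weights come from robust control [18]. The lower bounds use the orthogonal adversary of [13] and adapt the interpolation idea of [7]. The implicit scheme is a weighted form of Browder's [4].

## 2. Preliminaries

Real matrices act on tuples of vectors in the natural way, and $\|x\|_P^2=\sum_{j,k}P_{jk}\langle x_j,x_k\rangle$. Let $K=\mathbb R^p$. Every positive semidefinite $p\times p$ matrix is the Gram matrix of some $\omega\in K^p$. We put
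$$Q_i=\tfrac12(U_i^TV_i+V_i^TU_i),\qquad Q_i[x]=\langle U_ix,V_ix\rangle .$$

**Lemma 2.1** ([3]).

1. *The map $M\mapsto2J_M-I$ is a bijection from the maximal monotone operators onto the nonexpansive self-mappings of $H$.*
2. *$J_{M^{-1}}=I-J_M$ and $(\partial f)^{-1}=\partial f^*$.*
3. *$F$ is $\alpha$-inverse strongly monotone if and only if $I-\alpha F$ is a resolvent. It is moreover the gradient of a convex function if and only if $I-\alpha F$ is a proximal mapping.*
4. *A Lipschitz, strongly monotone self-mapping of a Hilbert space has exactly one zero.*

**Lemma 2.2.** *Let $\mathcal X$ be a compact convex subset of a Euclidean space. Let finitely many functions $g_j(X,t)$ be affine in $X$ and convex in $t\in T_j$, where each $T_j$ is convex and nonempty. Suppose that for each $X\in\mathcal X$ some $g_j(X,t)$ is negative. Then there are $\pi_j\ge0$ and $t_j\in T_j$ with $\sum_j\pi_jg_j(X,t_j)<0$ on $\mathcal X$.*

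*Proof.* By compactness, finitely many pairs $(j,t)$ suffice. The minimax theorem gives a convex combination of these functions that is negative on $\mathcal X$. For each $j$, replace the values of $t$ by their weighted mean. By convexity, the sum does not increase. □

**Lemma 2.3** ([2]). *Functions defined from polynomial inequalities by means of quantifiers are semialgebraic. A positive semialgebraic function on $(0,\delta_0)$ equals $c\delta^\gamma(1+o(1))$ as $\delta\downarrow0$, for some $c>0$ and some rational $\gamma$.*

The next lemma is the source of acceleration. One evaluation of $\operatorname{prox}_f$ can replace one evaluation of $2\operatorname{prox}_{tf}-I$, at the price of an error that telescopes.

**Lemma 2.4.** *Let $v^*\in\partial f(u^*)$ and $t\ge1$, and put $\Delta(y)=f(y)-f(u^*)-\langle v^*,y-u^*\rangle\ge0$. For $a\in H$ and $y\in\operatorname{dom}f$, define*
$$z=\frac{a+(t-1)y}{t},\qquad y^+=\operatorname{prox}_fz,\qquad b=a-2t(z-y^+).$$
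*Then*
$$\|b-(u^*-tv^*)\|^2\le\|a-(u^*+tv^*)\|^2-4t\big[t\Delta(y^+)-(t-1)\Delta(y)\big].$$
*Moreover, $\Delta(\operatorname{prox}_f0)\le\frac14\|u^*+v^*\|^2$.*

*Proof.* Put $v=z-y^+$ and $w=ty^+-(t-1)y$. Then $a=w+tv$ and $b=w-tv$, so
$$\|a-(u^*+tv^*)\|^2-\|b-(u^*-tv^*)\|^2=4t\langle w-u^*,v-v^*\rangle .$$
We have $w-u^*=(y^+-u^*)+(t-1)(y^+-y)$ and $v-v^*\in\partial\Delta(y^+)$. Hence
$$\langle w-u^*,v-v^*\rangle\ge\Delta(y^+)+(t-1)\big(\Delta(y^+)-\Delta(y)\big).$$
For $y=\operatorname{prox}_f0$ we have $-y\in\partial f(y)$. Thus $\Delta(y)\le\langle y-u^*,-y-v^*\rangle\le\frac14\|u^*+v^*\|^2$. □

We now define the quantity that governs the rate. Let $0<\rho<1$ and $\delta=1-\rho^2$. For $\omega=(\omega^1,\dots,\omega^q)$ with $\omega^s\in K^p$, put
$$\begin{aligned}
S_i(\omega)&=\sum_{s\ge s(i)}Q_i[\omega^s]+\rho^2\sum_{s<s(i)}Q_i[\omega^s],\\
g_i(\omega,t)&=S_i(\omega)+\frac{\delta}{4t}\big\|(U_i-tV_i)\omega^{s(i)}\big\|^2,\qquad g_i(\omega)=\inf_{t\in T_i(\delta)}g_i(\omega,t).
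\end{aligned}\tag{2.1}$$

**Definition 2.5.** A *$\delta$-witness* is an $\omega\ne0$ with $g_i(\omega)\ge0$ for all $i$. The *critical rate* $\rho_*$ is the supremum of the $\rho\in(0,1)$ for which a $\delta$-witness exists, with $\rho_*=0$ if there is none. An *exact witness* is a nonzero $\omega\in K^p$ with $Q_i[\omega]\ge0$ for all $i$.

The function $g_i(\omega,t)$ is linear in the Gram matrices of the $\omega^s$ and convex in $t$. So the existence of a $\delta$-witness is a finite-dimensional convex feasibility problem. Also, $g_i(\omega)$ is continuous in $(\rho,\omega)$. Hence the supremum is attained when $0<\rho_*<1$.

Replacing $(U_i,V_i,M_i,t)$ by $(V_i,U_i,M_i^{-1},1/t)$ will be called *interchanging* the index $i$. This preserves the system, the available information and $g_i(\omega,t)$. It also preserves type (P).

**Lemma 2.6.** *The following are equivalent: $\rho_*=1$; an exact witness exists; some instance in an infinite-dimensional space has two solutions. If $\rho_*<1$, no instance in any Hilbert space has two solutions.*

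*Proof.* By monotonicity, the difference of two solutions has the Gram matrix of an exact witness $\omega$. For any exact witness, $(\omega,0,\dots,0)$ is a $\delta$-witness for every $\delta$, so $\rho_*=1$.

Conversely, let $\rho_*=1$. Since $1\in T_i(\delta)$, normalized witnesses have a limit as $\delta\to0$ that satisfies $\sum_sQ_i[\omega^s]\ge0$ for all $i$. Adding the Gram matrices gives an exact witness $\omega$.

Finally, given an exact witness, embed $K$ in $H$ and let $M_i$ be the normal cone of the segment $[0,U_i\omega]$. This operator is of all three types, and both $0$ and $\omega$ solve (1.1). □

## 3. Main results

We first construct an explicit scheme. Fix $\rho$, weights $d_i\ge0$ and numbers $t_i\in T_i(\delta)$. Put $A_i=U_i+t_iV_i$, $B_i=U_i-t_iV_i$ and $c_i=d_i/(4t_i)$. Define
$$P_s=-\frac1\delta\Big(\sum_{s(i)\le s}d_iQ_i+\rho^2\sum_{s(i)>s}d_iQ_i\Big),\qquad L_s=P_s-\sum_{s(i)=s}c_iB_i^TB_i .$$
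We call $(d,t)$ a *certificate* for $\rho$ if $L_1,\dots,L_q$ are positive definite. After interchanging if necessary, we assume that $t_i\ge1$ for all indices of type (P).

In the first sweep, set $x=0$ and $y_i=J_i0$. At stage $s$ of each later sweep, compute the following for every $i$ with $s(i)=s$:
$$\begin{cases}
b_i=(2J_i-I)(A_ix)&\text{for types (M), (C)},\\[2pt]
z_i=\dfrac{A_ix+(t_i-1)y_i}{t_i},\quad y_i\leftarrow J_iz_i,\quad b_i=A_ix-2t_i(z_i-y_i)&\text{for type (P)}.
\end{cases}\tag{3.1}$$
Then update
$$x\leftarrow x+P_s^{-1}\sum_{s(i)=s}c_iB_i^T(b_i-B_ix).\tag{3.2}$$
Let $x^n$ be the value of $x$ after $n$ sweeps.

**Theorem 3.1.** *Fix $U,V$, the types and the order, and suppose that $\rho_*<1$.*

1. *Every $\rho\in(\rho_*,1)$ has a certificate. There is a constant $C$, independent of $H$ and of the instance, such that (3.1)–(3.2) satisfies $\|x^n-x^*\|\le C\rho^n\|x^*\|$ on every instance with a solution $x^*$.*
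2. *Let $\dim H=\infty$ and $\rho_*>0$. For every method and every $n$, there is an instance whose solution satisfies $\|x^*\|=1$ and $\|x^n-x^*\|\ge\rho_*^{\,n}$.*

*Thus, in infinite dimension, $\rho_*$ is exactly the optimal linear rate.*

*Proof.* We begin with part 1. There is no $\delta$-witness, so Lemma 2.2 applies to the $q$-tuples of Gram matrices with total trace one. It gives $d,t$ with $\sum_id_ig_i(\omega,t_i)<0$ for all $\omega\neq0$. This sum equals $-\delta\sum_s\|\omega^s\|_{L_s}^2$, so $(d,t)$ is a certificate.

Since $d_iQ_i=c_i(A_i^TA_i-B_i^TB_i)$, we have
$$P_{s-1}=L_s+\sum_{s(i)=s}c_iA_i^TA_i,\qquad P_0=\rho^2P_q .$$
For type (P), let $\Gamma_i=t_i\Delta_i(y_i)$, where $\Delta_i$ is the function of Lemma 2.4 for the pair $(U_ix^*,V_ix^*)$. For the other types let $\Gamma_i=0$. A superscript $+$ will denote a value after the update. We claim that
$$c_i\|b_i-B_ix^*\|^2\le c_i\|A_i(x-x^*)\|^2-d_i(\Gamma_i^+-\rho^2\Gamma_i).$$
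For type (P), this follows from Lemma 2.4, because $1-1/t_i\le\rho^2$. For the other types it follows from nonexpansiveness and the identity $(2J_i-I)A_ix^*=B_ix^*$. This identity holds because $t_i=1$ for type (M), while normal cones are invariant under positive scaling.

The point $x^+$ in (3.2) minimizes
$$\xi\mapsto\|\xi-x\|_{L_s}^2+\sum_{s(i)=s}c_i\|B_i\xi-b_i\|^2 .$$
This function is nonnegative, and its quadratic part is $\|\cdot\|_{P_s}^2$. Evaluating it at $x^*$ gives
$$\|x^+-x^*\|_{P_s}^2\le\|x-x^*\|_{P_{s-1}}^2-\sum_{s(i)=s}d_i(\Gamma_i^+-\rho^2\Gamma_i).$$
Summing over the stages shows that $\|x-x^*\|_{P_q}^2+\sum_id_i\Gamma_i$ is multiplied by at most $\rho^2$ in each sweep. By the last assertion of Lemma 2.4,
$$\|x^n-x^*\|_{P_q}^2\le\rho^{2n-2}\Big(\|x^*\|_{P_q}^2+\frac14\sum_{i\text{ of type (P)}}d_it_i\|(U_i+V_i)x^*\|^2\Big).\tag{3.3}$$
This estimate holds for every certificate, and it proves part 1.

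Next we prove part 2. Let $\omega$ be a $\delta$-witness for some $\rho\in(0,1)$. Let $W_1,W_2,\dots:K\to H$ be linear isometries with mutually orthogonal ranges. We call the range of $W_l$ the $l$-th *level*. Put
$$\bar x=\sum_{k\ge0}\sum_{s=1}^q\rho^kW_{kq+s}\,\omega^s .$$
For each $i$ we construct $M_i$, of the prescribed type, with two properties:

- (a) $V_i\bar x\in M_i(U_i\bar x)$.
- (b) Let $l=s(i)+kq$, and let $z$ be orthogonal to the levels $l,l+1,\dots$. Then $J_iz$ is given by a formula that involves only $z$ and $W_1,\dots,W_l$.

Fix $i$ and write
$$l_k=s(i)+kq,\quad \bar u=U_i\bar x,\quad\bar v=V_i\bar x,\quad u=U_i\omega^{s(i)},\quad v=V_i\omega^{s(i)}.$$
Also write $S=S_i(\omega)$ and $g=g_i(\omega)\ge0$. Let $\Pi_k$ be the projection onto the closed span of the levels $l\ge l_k$. Summing a geometric series gives
$$\langle\Pi_k\bar u,\Pi_k\bar v\rangle=\rho^{2k}S/\delta.\tag{3.4}$$

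*Type (P).* After interchanging, we may assume that $\|v\|\le\|u\|$. The infimum in (2.1) is attained at $t=\min\{\|u\|/\|v\|,1/\delta\}$, with $t=1/\delta$ if $v=0$. Put
$$w=\tfrac12(v-u/t),\qquad\kappa=\langle w,w-v\rangle=\tfrac14\big(\|u\|^2/t^2-\|v\|^2\big)\ge0 .$$
Either $\kappa=0$ or $\delta t=1$, so $\kappa=\delta t\kappa$. Expanding gives $\langle u,w\rangle+t\kappa=-\|u-tv\|^2/(4t)$. Therefore
$$S-\delta\langle u,w\rangle-\kappa=g.\tag{3.5}$$
Define
$$v^k=(I-\Pi_k)\bar v+\rho^kW_{l_k}w,\qquad\ell_k(y)=\langle v^k,y\rangle+\rho^{2k}\kappa/\delta .$$
Let $v^\infty=\bar v$ and $\ell_\infty(y)=\langle\bar v,y\rangle$. The function $f=\sup_{0\le k\le\infty}\ell_k$ is convex and Lipschitz, and we take $M_i=\partial f$. By (3.4) and (3.5),
$$\ell_\infty(\bar u)-\ell_k(\bar u)=\rho^{2k}g/\delta\ge0.\tag{3.6}$$
Hence $\bar v\in\partial f(\bar u)$, which is (a).

For (b), let $\Pi_kz=0$, $f_k=\max_{j\le k}\ell_j$ and $y=\operatorname{prox}_{f_k}z$. Then $y=z-\sum_{j\le k}\pi_jv^j$ for some probability vector $\pi$. It follows that $\Pi_ky=-\pi_k\rho^kW_{l_k}w$.

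For $j>k$, the vector $v^j-v^k$ lies in the range of $\Pi_k$. Its component in level $l_k$ is $\rho^kW_{l_k}(v-w)$. Hence, with $\rho^\infty=0$,
$$\ell_j(y)-\ell_k(y)=\pi_k\rho^{2k}\kappa-\frac{\rho^{2k}-\rho^{2j}}{\delta}\,\kappa\le0 .$$
So $f(y)=f_k(y)$. Since $f\ge f_k$, we conclude that $\operatorname{prox}_fz=\operatorname{prox}_{f_k}z$. This proves (b).

*Type (C).* Interchange the index. If $u,v\ne0$, define $w$ as above with $t=\|u\|/\|v\|$. Otherwise take $w=0$. In both cases $\kappa=0$ and (3.5) holds, so the same construction works. Now $f$ is the support function of the closed convex hull of the $v^k$. Undoing the interchange gives the normal cone of this set.

*Type (M).* Put $a=\bar u+\bar v$ and $b=\bar u-\bar v$. Let $\Pi_k'$ be the projection onto the closed span of the levels $l>l_k$. By (3.4),
$$\|\Pi_ka\|^2-\|\Pi_k'b\|^2=4\rho^{2k}g/\delta .$$
Thus the vectors $a^k=(\Pi_k-\Pi_{k+1})a$ and $b^k=(\Pi'_k-\Pi'_{k+1})b$ satisfy $\|a^k\|^2-\|b^k\|^2=4\rho^{2k}g\ge0$. Define
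$$Rz=(I-\Pi_0')b+\sum_{k\ge0}\frac{\langle z,a^k\rangle}{\|a^k\|^2}\,b^k,$$
omitting terms with $a^k=0$. Each of the families $(a^k)$ and $(b^k)$ is orthogonal, so $R$ is nonexpansive. Take $J_i=(I+R)/2$. Then $Ra=b$ gives (a). If $\Pi_kz=0$, only the terms with index less than $k$ remain, and this gives (b).

Now run the method for $n$ sweeps. When it submits its points at the $l$-th stage overall, choose $W_l$ with range orthogonal to all earlier levels and to all points submitted so far. Answer by the formula in (b). At the end, choose the remaining levels to be orthogonal also to the components of $x^n$.

By (b), all the answers are those of the resulting instance. By (a), $\bar x$ solves this instance. The part of $\bar x$ in the levels $l>nq$ has norm $\rho^n\|\bar x\|$ and is orthogonal to $x^n$. Hence $\|x^n-\bar x\|\ge\rho^n\|\bar x\|$. It remains to take $\rho=\rho_*$ and to scale $\omega$ so that $\|\bar x\|=1$. □

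**Example 3.2.** Let $f_1,f_2$ be convex with 1-Lipschitz gradients, let $\mu>0$ and $\beta\in\mathbb R$, and consider
$$\nabla f_1(x_1)+\mu x_1+\beta x_2=0,\qquad\nabla f_2(x_2)+\mu x_2-\beta x_1=0 .$$
Suppose that the two gradients are evaluated simultaneously. Both indices have type (P), with
$$V_1x=-\mu x_1-\beta x_2,\qquad V_2x=\beta x_1-\mu x_2,\qquad U_ix=x_i-V_ix .$$
The map $(x_1,x_2)\mapsto(x_2,-x_1)$ exchanges the two constraints on a witness. Adding Gram matrices, we may therefore assume that the Gram matrix of a witness is the identity.

Put $z=(\mu+\mathrm i\beta)/(1+\mu+\mathrm i\beta)$ and $\vartheta=|\arg z|$. A $\delta$-witness exists exactly when
$$\delta\min_{\delta\le t\le1/\delta}\frac{|1+tz|^2}{4t}\ge\operatorname{Re}z .$$
The left side increases with $\delta$, and the minimum is attained at $t=\min\{1/|z|,1/\delta\}$. Solving for $\delta$ gives
$$\rho_*=\begin{cases}\tan(\vartheta/2)&\text{if }|z|\ge\dfrac{2\cos\vartheta}{1+\cos\vartheta},\\[8pt]\Big(1+\operatorname{Re}z-\sqrt{4\operatorname{Re}z-(\operatorname{Im}z)^2}\Big)^{1/2}&\text{otherwise.}\end{cases}$$
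For $\beta=0$ this is $1-\sqrt{\mu/(1+\mu)}$, the rate of [7, 22].

We now turn to minimum norm solutions. From here on we make the following assumptions:
$$\rho_*=1,\qquad q=1,\qquad\ker U\cap\ker V=\{0\},\qquad\text{all indices have type (M) or (P)}.\tag{A}$$
The third condition only excludes unknowns that do not occur in the system. The second affects only constants, since a sweep in any order can be simulated by $m$ sweeps with $q=1$.

Define the residual by
$$r_i(x)=U_ix-J_i(U_ix+V_ix).$$
It is Lipschitz in $x$, and it vanishes for all $i$ exactly at the solutions. Moreover,
$$V_ix+r_i(x)\in M_i\big(U_ix-r_i(x)\big).\tag{3.7}$$
For a solvable instance, let $\nu$ be the infimum of the norms of its solutions, and put
$$\operatorname{err}(x)=\max\{\|r(x)\|,\ \|x\|-\nu\}.$$

Let $Z=U-V$, and let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^m$. Put $\theta_i=1$ if $\mathbf 1_i\in\operatorname{ran}Z$, and $\theta_i=\frac12$ otherwise. Define
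$$\sigma_i(\delta)=\max\{g_i(\omega):\omega\text{ is a }\delta\text{-witness},\ \|\omega\|=1\},\qquad\varphi(\delta)=\max_i\sigma_i(\delta)^{\theta_i}.$$
Constants below do not depend on $H$, on the instance, on $\delta$ or on $n$.

**Lemma 3.3.** *Assume (A).*

1. *There is a rational $\gamma\in[0,2]$ such that $\varphi(\delta)/\delta^\gamma$ has a finite positive limit as $\delta\downarrow0$. Moreover, $\gamma>0$ if and only if every exact witness has $Q_i[\omega]=0$ for all $i$.*
2. *There is a constant $k$ such that, for all small $\delta$, one can choose $t_i\in T_i(\delta)$ and $d_i$ with*
$$\frac1{8m(\sigma_i(\delta)+\delta^4)}\le d_i\le\delta^{-k},\qquad\sum_id_ig_i(\xi,t_i)\le\tfrac14\|\xi\|^2\quad(\xi\in H^p).\tag{3.8}$$

*Proof.* For $\delta\le1$ we have
$$Q_i[\omega]\le g_i(\omega)\le Q_i[\omega]+\tfrac\delta4\|Z_i\omega\|^2 .$$
Hence $\sigma_i$ is bounded. By compactness, it tends to the maximum of $Q_i$ over the exact witnesses of norm one.

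An exact witness exists by Lemma 2.6, and it satisfies $g_i(\omega)\ge\frac{\delta^2}4(\|U_i\omega\|^2+\|V_i\omega\|^2)$. So $\varphi(\delta)\ge c\delta^2$ for some $c>0$. Part 1 now follows from Lemma 2.3.

For part 2, let $d_i^0$ be the lower bound in (3.8). Apply Lemma 2.2, on the Gram matrices of trace one, to $g_1,\dots,g_m$ and to
$$g_0(\omega,t)=\sum_id_i^0g_i(\omega,t_i)-\tfrac14,\qquad t\in\prod_iT_i(\delta).$$
The hypothesis holds because $\min_tg_0\le-\frac18$ at every witness of norm one. The weight $\pi_0$ is positive, since a witness exists. Divide by $\pi_0$, and merge the two values of $t$ for each $i$ by convexity. This gives (3.8) except for the upper bound on $d_i$.

The infimum of the possible values of $\max_id_i$ is a semialgebraic function of $\delta$. Lemma 2.3 therefore gives the upper bound. □

With these weights and $D=\operatorname{diag}(d_i)$, consider the implicit scheme
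$$x_\delta+Z^TDr(x_\delta)=0.\tag{3.9}$$

**Theorem 3.4.** *Assume (A), and consider a solvable instance. For small $\delta$, equation (3.9) has a unique solution, and $\operatorname{err}(x_\delta)\le C\delta^\gamma\nu$. If $\gamma>0$, the instance has a unique minimum norm solution $x^\dagger$, and $x_\delta\to x^\dagger$ in norm as $\delta\downarrow0$.*

*Proof.* For $\xi\in H^p$ and $\eta\in H^m$,
$$\sum_id_i\langle U_i\xi-\eta_i,V_i\xi+\eta_i\rangle=\sum_id_iQ_i[\xi]+\langle\xi,Z^TD\eta\rangle-\|\eta\|_D^2.\tag{3.10}$$
Take $\xi=x-x'$ and $\eta=r(x)-r(x')$. By (3.7), the left side is nonnegative. So (3.8) gives
$$\langle\xi,Z^TD\eta\rangle\ge\|\eta\|_D^2-\tfrac14\|\xi\|^2 .$$
Hence $I+Z^TDr$ is strongly monotone, and (3.9) has a unique solution. Taking $x=x_\delta$ and any solution $x'=x^*$ of (1.1), we obtain
$$\|x_\delta\|^2+\tfrac12\|x_\delta-x^*\|^2+2\|r(x_\delta)\|_D^2\le\|x^*\|^2.\tag{3.11}$$
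Therefore $\|x_\delta\|\le\nu$ and $\|r_i(x_\delta)\|\le d_i^{-1/2}\nu$.

If $\mathbf 1_i=Z\tau$, then (3.9) also gives $d_ir_i(x_\delta)=-\tau^Tx_\delta$. So in both cases
$$\|r_i(x_\delta)\|\le Cd_i^{-\theta_i}\nu\le C'(\varphi(\delta)+\delta^2)\nu .$$
This proves the error bound.

Now let $\gamma>0$, and suppose that $x_{\delta_j}\rightharpoonup x$ with $\delta_j\to0$. Since $r(x_{\delta_j})\to0$, (3.7) and monotonicity give
$$Q_i[x_{\delta_j}-x]\ge\|r_i(x)\|^2-o(1)\qquad\text{for all }i.$$
Along a subsequence, the Gram matrices of $x_{\delta_j}-x$ converge to that of some $\omega\in K^p$. Then $Q_i[\omega]\ge\|r_i(x)\|^2$ for all $i$, and Lemma 3.3 forces $r(x)=0$.

Thus every weak cluster point is a solution of norm $\nu$, and $\|x_\delta\|\to\nu$. For any solution $x^\dagger$ of norm $\nu$, (3.11) now gives $x_\delta\to x^\dagger$. In particular, $x^\dagger$ is unique. □

We next solve (3.9) by the explicit scheme (3.1)–(3.2). For $\eta\in H^m$ put
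$$\xi(\eta)=-Z^TD\eta,\qquad\widehat U\eta=U\xi(\eta)-\eta,\qquad\widehat V\eta=V\xi(\eta)+\eta.\tag{3.12}$$
By (3.7) and (3.9), $\eta_\delta=r(x_\delta)$ solves the system (1.1) with coupling $(\widehat U,\widehat V)$ and the same operators. Also, $\xi(\eta_\delta)=x_\delta$.

**Theorem 3.5.** *Assume (A).*

1. *There is a constant $C_0$ with the following property. For large $n$, take $\delta=C_0(\log n)/n$. Run $n$ sweeps of (3.1)–(3.2) for the coupling (3.12), with $\rho^2=1-\delta/4$ and with $(d,t)$ from (3.8). If $\eta^n$ is the result, then $x^n=\xi(\eta^n)$ satisfies*
$$\operatorname{err}(x^n)\le C\Big(\frac{\log n}{n}\Big)^\gamma\nu$$
*on every solvable instance. If $\gamma>0$, then $x^n\to x^\dagger$ in norm.*
2. *If $\dim H=\infty$, there is $c>0$ with the following property. For every method and every $n\ge1$, some instance with $\nu\le1$ has $\operatorname{err}(x^n)\ge cn^{-\gamma}$.*

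*Proof.* For part 1, write $\xi=\xi(\eta)$. Since $(1+t_i)^2/t_i\le4/\delta$,
$$\frac{\delta}{4}\cdot\frac{\|(\widehat U_i-t_i\widehat V_i)\eta\|^2}{4t_i}\le\frac{\delta}{4t_i}\|(U_i-t_iV_i)\xi\|^2+\frac12\|\eta_i\|^2 .$$
Together with (3.10) and (3.8), this gives
$$\sum_id_i\Big(\langle\widehat U_i\eta,\widehat V_i\eta\rangle+\frac\delta4\cdot\frac{\|(\widehat U_i-t_i\widehat V_i)\eta\|^2}{4t_i}\Big)\le-\frac34\|\xi\|^2-\frac12\|\eta\|_D^2 .$$
Also $t_i\in T_i(\delta/4)$. So $(d,t)$ is a certificate for the new coupling, and its matrix $P_1$ satisfies $\|\eta\|_{P_1}\ge\|\xi(\eta)\|$.

All coefficients in (3.3) are bounded by a fixed power of $1/\delta$. Moreover, $\|\eta_\delta\|\le C\nu$ by (3.11), because the $d_i$ are bounded below. Hence there is a constant $k'$ such that, for small $\delta$,
$$\|x^n-x_\delta\|\le\delta^{-k'}(1-\delta/4)^{n/2}\nu .$$
With $C_0=8(k'+2)$, the right side is at most $n^{-2}\nu$. Part 1 follows from Theorem 3.4.

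For part 2, put $\delta=1/(n+1)$ and $\rho^2=1-\delta$, so that $\rho^{2n}\ge\frac13$. Choose $i$ with $\varphi(\delta)=\sigma^{\theta_i}$, where $\sigma=\sigma_i(\delta)$. Multiply a maximizing witness by $\zeta\sqrt\delta$, where $\zeta\in(0,1]$ will be chosen below.

Fix a unit vector $e$, and carry out the construction of Theorem 3.1 in $e^\perp$. Then $\|\bar x\|=\zeta$ and $g=\zeta^2\delta\sigma$. The number $\varepsilon=\frac12\zeta\sqrt\sigma$ satisfies
$$\varepsilon^2\le2\rho^{2n}g/\delta.\tag{3.13}$$
Let $\chi\in\mathbb R$ and $\bar\tau\in\mathbb R^p$ satisfy $Z\bar\tau=\chi\mathbf 1_i$. We extend the operators to $H$ so that $\bar x+\bar\tau e$ is a solution.

For $j\ne i$, let $M_j$ act as the identity on $\mathbb Re$. This preserves both types, and $2J_j-I$ has zero $e$-component. We shall extend $M_i$ so that, for $k\le n$ and $\Pi_kz=0$, property (b) persists and $(2J_i-I)z$ has $e$-component $\chi+\varepsilon$.

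If $i$ has type (M), put $a'=\Pi_na$. Replace $R$ by
$$z\mapsto Rz+\Big(\chi+\varepsilon-\varepsilon\frac{\langle z,a'\rangle}{\|a'\|^2}\Big)e .$$
We have $\|b^k\|^2/\|a^k\|^2=1-4g/\|u+v\|^2$ for all $k$, and $\|a'\|^2=\rho^{2n}\|u+v\|^2/\delta$. So the new map is nonexpansive by (3.13). It sends $(U_i+V_i)(\bar x+\bar\tau e)$ to $b+\chi e$, as required.

If $i$ has type (P), put $h(\tau)=\frac12\tau^2-(\chi+\varepsilon)\tau$. If the index was interchanged, reverse the signs of $\chi$ and $\varepsilon$ in this paragraph. Let $\tilde h\le h$ be the tangent line of slope $V_i\bar\tau$. Replace $f$ by
$$\tilde f(y+\tau e)=\max\{f_n(y)+h(\tau),\ \ell_\infty(y)+\tilde h(\tau)\}.$$
Since $(U_i-V_i)\bar\tau=\chi$, we have $(h-\tilde h)(U_i\bar\tau)=\varepsilon^2/2$. By (3.6) and (3.13), the second, affine, function attains the maximum at $U_i(\bar x+\bar\tau e)$. Hence the $i$-th inclusion holds. For $k\le n$ we have $f_k+h\le\tilde f\le f+h$. As before, it follows that $\operatorname{prox}_{\tilde f}z=\operatorname{prox}_{f_k+h}z$ whenever $\Pi_kz=0$. This gives the required properties.

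Choose the levels against the method as in Theorem 3.1. Let $\tau\in\mathbb R^p$ consist of the $e$-components of $x^n$. Since $\Pi_n(U_i+V_i)x^n=0$, the $e$-components of $2r(x^n)$ form the vector $Z\tau-(\chi+\varepsilon)\mathbf 1_i$. Thus
$$\|Z\tau-(\chi+\varepsilon)\mathbf 1_i\|\le2\|r(x^n)\|.\tag{3.14}$$

If $\theta_i=\frac12$, take $\chi=0$, $\bar\tau=0$ and $\zeta=1$. Then $\nu\le1$, and (3.14) gives
$$\|r(x^n)\|\ge\tfrac14\sqrt\sigma\,\operatorname{dist}(\mathbf 1_i,\operatorname{ran}Z).$$

If $\theta_i=1$, let $\tau_0=Z^Ty$ be the minimum norm solution of $Z\tau_0=\mathbf 1_i$. Then $y_i=\|\tau_0\|^2$. Take $\chi=1/(2\|\tau_0\|)$, $\bar\tau=\chi\tau_0$ and $\zeta=c_1\sqrt\sigma$. Here the constant $c_1\le\|\tau_0\|/4$ is so small that $\zeta\le\frac12$. Then
$$\nu\le(\tfrac14+\zeta^2)^{1/2}\le\tfrac12+\zeta^2\le1 .$$
By (3.14),
$$\|x^n\|\,\|\tau_0\|\ge\langle Z\tau,y\rangle\ge(\chi+\varepsilon)\|\tau_0\|^2-2\|y\|\,\|r(x^n)\| .$$
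Consequently,
$$\|x^n\|-\nu+\frac{2\|y\|}{\|\tau_0\|}\|r(x^n)\|\ge\varepsilon\|\tau_0\|-\zeta^2\ge\frac{c_1\|\tau_0\|}4\,\sigma .$$
In both cases $\operatorname{err}(x^n)\ge c\,\varphi(1/(n+1))$. Lemma 3.3 completes the proof. □

Restarting at $n=2,4,8,\dots$ turns part 1 into a single method with the same order of convergence.

Finally, we return to (SVI), with $F$, $G$ and $N$ defined on all of $H$. Take as unknowns $(x,h_1,h_2,h_3)$. Put $h_4=-h_1-h_2-h_3$, $y_0=x$ and $y_j=y_{j-1}-h_j$, so that $y_4=x$. Let
$$(k_1,k_2,k_3,k_4)=(\beta/\mu,\,1,\,\alpha/\lambda,\,1),\qquad(J_1,J_2,J_3,J_4)=(I-\beta G,\,P_C,\,I-\alpha F,\,P_C).$$
Let $V_j$ and $U_j$ be the linear forms $k_jh_j$ and $y_{j-1}-k_jh_j$. Then (1.1) is (SVI) with $y=y_2$. We give the projections type (P).

To impose $x\in Fix(N)$, add a fifth index for which $U_5$ is the form $x$ and $V_5=0$. Take $J_5=(I+N)/2$ of type (M), or $J_5=N$ of type (P) if $N$ is a proximal mapping. The residual of this system bounds $\|x-\mathbb Ux\|$ and $\|x-Nx\|$ up to constant factors.

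**Corollary 3.6.** *Let $0<\lambda<2\alpha$ and $0<\mu<2\beta$, and let the target set in the table below be nonempty. Then the first components of the points in Theorem 3.5 converge strongly to its minimum norm element, and $\operatorname{err}(x^n)\le C((\log n)/n)^\gamma\nu$.*

| Target set | Assumptions | $\gamma$ |
|---|---|---|
| $\Omega$ | $F,G$ are gradients of convex functions | $2$ |
| $\Omega$ | $F,G$ are general | $1$ |
| $Fix(N)\cap\Omega$ | $F,G$ are gradients of convex functions, $N$ is a proximal mapping | $1$ |
| $Fix(N)\cap\Omega$ | $F,G$ are general, $N$ is nonexpansive | $1/2$ |

*If $\dim H=\infty$, no method achieves a larger exponent, even for $C=H$.*

*Proof.* Since $\sum_j\langle y_{j-1},h_j\rangle=\frac12\sum_j\|h_j\|^2$, we have
$$\sum_{j=1}^4\frac{Q_j[\omega]}{k_j}=-\sum_{j=1}^4\big(k_j-\tfrac12\big)\|h_j\|^2,\qquad k_j>\tfrac12.\tag{3.15}$$
So the exact witnesses are the nonzero tuples with all $h_j=0$, and (A) holds. It also follows that all solutions have the same $h_j$. Hence the minimum norm solution minimizes $\|x\|$.

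Taking $t=1$ in (2.1) and using (3.15) gives $\sigma_j\le C\delta$ for $j\le4$. Suppose now that these four indices have type (P). Take $t=\varepsilon_0/\delta$ with a small fixed $\varepsilon_0>0$. Then
$$\frac{\delta}{4t}\|u-tv\|^2\le\frac{\delta^2}{2\varepsilon_0}\|u\|^2+\frac{\varepsilon_0}2\|v\|^2 .$$
The last term is absorbed by (3.15), so $\sigma_j\le C\delta^2$. For the fifth index, $\sigma_5\le\delta/4$ for type (M) and $\sigma_5\le\delta^2/4$ for type (P).

Without the fifth index, $Z$ is invertible. Indeed, $Z\omega=0$ means that $y_j=(1-1/(2k_j))y_{j-1}$ for all $j$, and $y_4=y_0$ then forces $\omega=0$. So all $\theta_j=1$ in that case, while $\theta_j\ge\frac12$ always. The upper bounds now follow from Theorem 3.5.

For optimality, take $C=H$ and $G=0$. Solutions then have all $h_j=0$. At any point, $\|h_j\|$ and $\|Fx\|$ are bounded by a constant times the residual. So a method for our system gives a method with comparable error for the equation $Fx=0$, or for the pair $Fx=0$, $Nx=x$.

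These are the couplings with $V=0$ and $U=1$ or $U=(1,1)^T$. They have $\theta_i=1$ and $\theta_i=\frac12$, respectively. Also $\sigma_i=\delta^2/4$ for type (P) and $\sigma_i=\delta/4$ for type (M). Part 2 of Theorem 3.5 gives the four stated exponents. □

**Remark 3.7.** The general lower bounds concern deterministic methods and independently chosen operators. Theorem 3.5 leaves a logarithmic gap. Its upper bound applies to projections, but its lower bound is not asserted for type (C), since a single projection can be easier than a general proximal mapping.
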